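# No Average-case Light Cone from the Local 2-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of a product formula is governed by the local 1-norm of the Hamiltonian for worst-case inputs, and by the smaller local 2-norm for typical inputs. The local 1-norm also yields a light cone. We ask whether the local 2-norm yields one for typical inputs, and prove that it does not. We construct piecewise-constant $k$-local Hamiltonians on $n$ qubits, of local 2-norm at most one, that scramble a qubit at infinite temperature in time $O(\sqrt{\log n})$ for $k=2$, $O(\log\log n)$ for $k=3$, and $O(1)$ for $k\ge4$. The last bound is optimal. Consequently, for piecewise-constant 4-local Hamiltonians and constant time, the $\ell$-th order Suzuki formula can need $\Omega(n^{1/2\ell})$ steps to reproduce one single-qubit observable in normalized 2-norm. This matches the bound of Chen and Brandão for the entire unitary. We also construct a time-independent 4-local interaction of bounded local 2-norm, on a chain of rapidly growing blocks, that carries a qubit operator across arbitrarily many blocks in a fixed time. All our examples are engineered, with non-uniform couplings and superextensive energy. They amplify a signal in exponentially rare spin sectors, and then make the gain typical by summing over many independent spins.

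## I. Introduction

Most quantum simulations end with the measurement of a few qubits. This task can be much cheaper than approximating the whole evolution, because an error matters only if it reaches the measured qubits in time.

For worst-case inputs, one quantity controls both the creation and the spread of errors. Let $H=\sum_\gamma H_\gamma$ be a sum of Pauli terms of weight at most $k$, and let $b_S$ be the sum of $\|H_\gamma\|$ over terms with support $S$. The local 1-norm $\max_i\sum_{S\ni i}b_S$ sets the step size of high-order product formulas [2]. It also gives a Lieb–Robinson bound: when it is $O(1)$, a qubit needs time $\Omega(\log n)$ to influence most other qubits [4, 5]. On lattices, light cones make the cost of a local observable independent of the system size [2].

Chen and Brandão [1] showed that typical inputs are governed by smaller quantities (see also [3]),
$$\|H\|_{(local),2}=\max_i\Big(\sum_{S\ni i}b_S^2\Big)^{1/2},\qquad \|H\|_{(global),2}=\Big(\sum_S b_S^2\Big)^{1/2}\le\sqrt n\,\|H\|_{(local),2}.$$
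The $\ell$-th order formula $\mathcal S_\ell$ achieves error $\epsilon$ in normalized Schatten $p$-norm with
$$r=O\Big(p^{(k-1)/2}\|H\|_{(local),2}\,t\,\big(p^{k/2}\|H\|_{(global),2}\,t/\epsilon\big)^{1/\ell}\Big)\tag{1.1}$$
steps. So the local 2-norm takes over the first role of the local 1-norm. Does it take over the second?

> Is there an average-case light cone in terms of the local 2-norm? In particular, can the global norm be removed from (1.1) if only one qubit is measured?

One might expect so. Square sums of couplings do improve light cones for power-law interactions [7, 8], and operator growth is known to control the Trotter error of observables [12]. Nevertheless, both answers are negative.

Three lines of earlier work are closest. First, Yin and Lucas [6] studied 2-local couplings of size $n^{-1/2}$, which have bounded local 2-norm. They proved that scrambling takes time $\Omega(1)$ and gave protocols taking time $n^\epsilon$. A protocol of Shou et al. [7] takes time $O(\log n)$ at this normalization, the scale suggested by the fast scrambling conjecture [13]. We know of no earlier sublogarithmic protocol with bounded local 2-norm. Second, Qi, Scaffidi and Cao [9] found that rare sectors of a collective spin cause superexponential initial growth of commutators. In their numerics this growth stops early, and saturation takes polynomial time. We use their mechanism and carry it through to saturation. Third, Yin [11] amplifies signals by spin squeezing, starting from pure ancillas. Here every qubit is maximally mixed.

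Section II collects facts about collective spins. Section III treats piecewise-constant Hamiltonians, and Section IV treats time-independent ones.

### A. Summary of Results

We write $\overline{\mathrm{Tr}}$ for the normalized trace, $\langle A,B\rangle=\overline{\mathrm{Tr}}(A^\dagger B)$, and $\|A\|_{\bar2}^2=\langle A,A\rangle$. This norm is the root mean square of $\|A\psi\|$ over any orthonormal basis. For Hermitian $A$, it is also the largest root mean square of $\langle\psi|A|\psi\rangle$ over orthonormal bases.

#### 1. Piecewise-constant Hamiltonians

A *schedule* is a piecewise-constant Hamiltonian whose pieces all have $\|H\|_{(local),2}\le1$. If it generates the unitary $U$ in time $T$, we write $O(T)=U^\dagger OU$. Let
$$T_2(n)=\sqrt{\log n},\qquad T_3(n)=\log\log n,\qquad T_k(n)=1\quad(k\ge4).$$

**Theorem I.1 (Sublogarithmic scrambling).** *Fix $k\ge2$ and $\epsilon>0$. For all large $n$, there is a $k$-local schedule on $n$ qubits, of duration $T=O(T_k(n))$, such that*
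$$\|[Z_1(T),X_i]\|_{\bar2}^2\ge2-\epsilon\quad\text{for at least }(1-\epsilon)n\text{ qubits }i.$$

A Haar-random unitary gives the value $2+o(1)$. Every schedule obeys $\|Z_1(T)-Z_1\|_{\bar2}\le2T$, so the theorem is optimal up to a constant for $k\ge4$.

| Hamiltonians | Scrambling time achieved | Lower bound |
|---|---|---|
| local 1-norm $\le1$ | $O(\log n)$ | $\Omega(\log n)$ [4, 5] |
| 2-local, all couplings $\le n^{-1/2}$ | $O(\log n)$ [7] | $\Omega(1)$ [6] |
| local 2-norm $\le1$, $k=2$ | $O(\sqrt{\log n})$ (new) | $\Omega(1)$ |
| local 2-norm $\le1$, $k=3$ | $O(\log\log n)$ (new) | $\Omega(1)$ |
| local 2-norm $\le1$, $k\ge4$ | $O(1)$ (new) | $\Omega(1)$ |

*Table I. Infinite-temperature scrambling by time-dependent Hamiltonians.*

The same construction collects the Trotter error of the whole system onto one qubit.

**Theorem I.2 (The global norm is needed for one qubit).** *Fix $k\ge2$, and let $\ell$ be $1$ or even. There is $c>0$ with the following property. For all large $n$ and each $r\le cn^{1/2\ell}$, there is a $k$-local schedule on $n$ qubits of duration $O(T_k(n))$, with an ordering of its Pauli terms, such that*
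$$\|\tilde U^\dagger X_1\tilde U-U^\dagger X_1U\|_{\bar2}>1/2 .$$
*Here $U$ is the exact evolution, and $\tilde U$ uses $r$ steps of $\mathcal S_\ell$ on every piece.*

For $k\ge4$ the duration is constant. Applying (1.1) to each piece then shows that $O(n^{1/2\ell})$ steps suffice for the entire unitary, so the exponent is sharp at every order.

#### 2. Time-independent Hamiltonians

Let $E_B$ denote the normalized partial trace over $B$, tensored with the identity on $B$. It projects orthogonally onto the Pauli strings that avoid $B$.

**Theorem I.3 (Escape to infinity in finite time).** *For every $\epsilon>0$, there are a time $T$, finite blocks of qubits $B_0,B_1,\dots$, a qubit $0\in B_0$, and a time-independent 4-local interaction with the following properties. Its local 2-norm is at most one, and each term lies within two consecutive blocks. If $H_J$ is the sum of the terms inside $B_0\cup\dots\cup B_J$, then*
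$$\big\|E_{B_J}\big[e^{iH_JT}X_0e^{-iH_JT}\big]\big\|_{\bar2}\le\epsilon\quad\text{for every }J\ge1 .$$

The blocks grow very quickly, and we do not estimate their sizes.

**Corollary I.4.** *Let $\epsilon<1$ and $O_J=e^{iH_JT}X_0e^{-iH_JT}$.*

1. *No subsequence of $O_J$ is Cauchy in $\|\cdot\|_{\bar2}$. Thus these truncations have no thermodynamic limit, even at infinite temperature.*
2. *A product formula of fixed order that lists the terms on even bonds $(B_{2j},B_{2j+1})$ before those on odd bonds needs $\Omega(J)$ steps to approximate $O_J$ with error below $\sqrt{2-2\epsilon}$.*

*Proof.* A unitary $O$ that avoids $B_J$ satisfies $|\langle O,O_J\rangle|\le\epsilon$, so $\|O-O_J\|_{\bar2}^2\ge2-2\epsilon$. This applies to $O_{J'}$ for $J'<J$. In the second case, $r$ steps move the support of $X_0$ by only $O(r)$ blocks. ∎

### B. Proof ingredients

#### 1. Rare sectors are fast

The factor $p^{(k-1)/2}$ in (1.1) has a dynamical meaning. On a fraction $e^{-p}$ of its Hilbert space, a collective spin is $\sqrt p$ times longer than usual and evolves $p^{(k-1)/2}$ times faster. Near a saddle point, its commutators grow exponentially at that rate [9, 10].

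Heuristically, a gain $e^{Cp}$ outweighs the rarity $e^{-p}$, and it takes time
$$Cp\big/p^{(k-1)/2}=Cp^{(3-k)/2}.$$
Summing over geometrically spaced $p\le\log n$ gives $T_k(n)$. Cascades with summable delays are familiar from branching random walks [18] and engineered fluid blow-up [19].

#### 2. Making the gain typical

We feed one signal to many independent spins and pass on their normalized sum. The typical size of that sum is set by the second moment of one spin, which includes the rare sectors. To iterate this exactly, we use the orthogonal decomposition of an operator by spin imbalance, as in the protocol of Yin and Lucas [6]. Gaussian pulse lengths make the resulting Markov chain monotone in the sense we need.

#### 3. Removing the time dependence

For Theorem I.3, each amplifier gets its own clock, made of precessing spins. A small fraction of the clocks happen to produce the right pulse at the right time, and that fraction suffices. An antichain argument in the style of Erdős [17] prevents the signals from cancelling.

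### C. Discussion

The estimate (1.1) is unaffected by our results. What fails is its localization: a size-independent guarantee for local observables needs an assumption beyond the local 2-norm. We make no claim about Hamiltonians with extensive energy or random couplings, which are the usual setting of the fast scrambling conjecture.

We do not know whether $\sqrt{\log n}$ and $\log\log n$ are optimal for $k=2,3$. We also leave open whether a time-independent Hamiltonian can achieve the rates of Theorem I.1.

## II. Preliminary: Collective Spins

For $k$-local $H$, the local 2-norm lies between $\max_i\|(1-E_i)H\|_{\bar2}$ and $3^{k/2}$ times this number. Constant factors can be absorbed into the time, so it suffices to keep this number bounded.

A *register* is a set of $N$ qubits. Its spin is $S^\mu=\frac12\sum_i\sigma_i^\mu$, and its normalized spin is $\hat v^\mu=2S^\mu/\sqrt N$.

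**Fact II.1 (Collective products).** *Let $P$ be a product of at most $k$ operators $A_s=\sum_ia_{s,i}\sigma_i^{\mu_s}$, with real coefficients and $\sum_ia_{s,i}^2\le1$. Then $\|(1-E_i)P\|_{\bar2}\le C_k\max_s|a_{s,i}|$.*

*Proof.* Delete qubit $i$ from the factors one at a time. The final product is annihilated by $1-E_i$. Each difference has norm at most $C_k|a_{s,i}|$, by Hölder's inequality and Khintchine's bound $\|A_s\|_{\bar p}\le\sqrt p$. ∎

We use two standard facts about $SU(2)$.

**Fact II.2 (Spin sectors).** *The fraction of a register's Hilbert space with total spin $S$ is*
$$\frac{(2S+1)^2}{N/2+S+1}\binom N{N/2+S}2^{-N}.$$
*For $S\ge\sqrt N$, this is at least the fraction with $S^z=S$.*

**Fact II.3 (Coherent states).** *In the spin-$S$ representation, the coherent state $\psi_w$ in direction $w$ obeys $\sum_\mu\|(S^\mu-Sw^\mu)\psi_w\|^2=S$. Its average over uniform $w$ is the maximally mixed state.*

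Following Hepp's coherent-state method [16], we compare operators $A,B$ with numbers $\alpha,\beta$ on a fixed vector. The only estimate needed is
$$\|(AB-\alpha\beta)\psi\|\le\|A\|\,\|(B-\beta)\psi\|+|\beta|\,\|(A-\alpha)\psi\|.\tag{2.1}$$
On the unit sphere we use the coordinates
$$w=(x,p,z)=\big(\sqrt{1-p^2}\sin\vartheta,\ p,\ \sqrt{1-p^2}\cos\vartheta\big),\tag{2.2}$$
in which the uniform probability measure is $dp\,d\vartheta/4\pi$.

## III. Piecewise-Constant Hamiltonians

Given a unitary $V$ and a register with spin $S^\mu$, write $V=\sum_qV_q$ with $[S^x,V_q]=qV_q$. The components are orthogonal. The *charge* of $V$ on that register is the random integer $Q$ with $\Pr(Q=q)=\|V_q\|_{\bar2}^2$. This is the multiple-quantum spectrum of [15], and
$$\mathbb E\,e^{i\theta Q}=\langle V,e^{i\theta S^x}Ve^{-i\theta S^x}\rangle.\tag{3.1}$$
If $V$ acts trivially on a second register with spin $S'^\mu$, then
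$$e^{i\kappa S^xS'^y}\,V\,e^{-i\kappa S^xS'^y}=\sum_qV_q\otimes e^{i\kappa qS'^y}.\tag{3.2}$$
We call this a *pulse* of strength $\kappa$. It converts charge on the first register into a rotation of the second. On at most $n$ qubits, a schedule performs it in time $|\kappa|\sqrt n$.

Both theorems follow from one proposition. For $k>4$ we simply use the 4-local construction.

**Proposition III.1 (Cascade).** *Fix $k\in\{2,3,4\}$ and $0<\epsilon<1$. There is a constant $q_0$ such that the following holds for large $n$. Take disjoint sets of source and target qubits, leaving at least $\epsilon n$ of the $n$ qubits unused. Let $V$ be a unitary on the source whose charge on some register within the source satisfies $\Pr(|Q|<q_0)\le\epsilon$. Then some $k$-local schedule of duration $O(T_k(n))$ generates a unitary $U$ with*
$$\|[UVU^\dagger,X_i]\|_{\bar2}^2\ge2-14\epsilon\quad\text{for every target qubit }i.$$

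### A. An instructive example

Consider the rotation $e^{i\kappa S^y}$ of $M$ qubits. Its charge is a sum of $M$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $\sin^2(\kappa/2)$. The number $\nu$ of nonzero summands concentrates by Chebyshev's inequality, and a sum of $\nu$ random signs takes each value with probability at most $\nu^{-1/2}$. Hence there is a constant $M_0(q_0,\epsilon)$ such that
$$M\sin^2(\kappa/2)\ge M_0\quad\Longrightarrow\quad\Pr(|Q|<q_0)\le\epsilon.\tag{3.3}$$

A pulse of unit duration turns charge $q$ into an angle $q/\sqrt n$, and so back into a charge of order $q$. Repeating such pulses gains only a constant factor per unit time. We do better by inserting an amplifier after each pulse.

### B. Bounds for One Spin

In the spin-$S$ representation, consider the two-axis twisting Hamiltonian $h=(S^xS^y+S^yS^x)/2S$ [14]. Put $A=e^{iht}S^xe^{-iht}$ and $B=S^y$, and let
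$$W(\theta,\delta)=e^{-i\delta B}e^{i\theta A}e^{i\delta B}e^{-i\theta A}.\tag{3.4}$$

**Lemma III.2 (Gain from a saddle).** *Let $t$ exceed an absolute constant. If $S\ge e^{16t}$ and $|\theta|+|\delta|+|\theta\delta|S\le e^{-8t}$, then*
$$\|W(\theta,\delta)-\alpha I\|_{\bar2}\ge|\theta\delta|\,Se^{t/3}\quad\text{for every }\alpha\in\mathbb C .$$

*Proof.* **Upper bounds.** The Heisenberg operators $a_\mu(t)=S^\mu(t)/S$ have norm one and obey
$$\dot a_x=\tfrac12\{a_x,a_z\},\qquad\dot a_y=-\tfrac12\{a_y,a_z\},\qquad\dot a_z=a_y^2-a_x^2 .\tag{3.5}$$
Let $D$ be the derivation $i[S^y,\cdot]$, and let $n_j=\max_\mu\|D^ja_\mu\|$. Applying $D$ to (3.5) gives $\dot n_1\le4n_1$ and $\dot n_2\le4n_2+4n_1^2$. Therefore $n_1\le e^{4|t|}$ and $n_2\le e^{8|t|}$. The same bounds hold for $i[S^x,\cdot]$ and for negative times. For $C=[A,B]$, they give
$$\|C\|\le Se^{4t},\qquad\|[B,C]\|\le Se^{8t},\qquad\|[A,C]\|\le Se^{8t},\tag{3.6}$$
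where the last follows after conjugating $A$ back to $S^x$.

**Classical comparison.** Let $w(t)=(x,p,z)$ solve the commutative version of (3.5). Let $\xi(t)$ be its derivative with respect to the initial angle $\vartheta$. Then $\xi$ obeys the commutative version of the equation for $Da$, with the corresponding initial value $(z,0,-x)$, and its components are at most $e^{4t}$. On the coherent state $\psi$ at $w(0)$, define
$$e_1=\max_\mu\|(a_\mu-w_\mu)\psi\|,\qquad e_2=\max_\mu\|(Da_\mu-\xi_\mu)\psi\|.$$
Both start at most $S^{-1/2}$. By (2.1), $\dot e_1\le4e_1$ and $\dot e_2\le4e_2+4e^{4t}e_1$. Thus $e_2\le e^{8t}S^{-1/2}\le1$, and Fact II.3 gives
$$\|C\|_{\bar2}/S=\|Da_x(t)\|_{\bar2}\ge\big(\mathbb E\,\xi_x(t)^2\big)^{1/2}-1 .$$

**Classical gain.** Take initial data with $|p|\le1/4$ and $0\le\vartheta\le\vartheta_1:=e^{-t}/4$. Since $\dot x=xz$, we have $|x|\le1/4$ up to time $t$. While $z>0$, the quantity $|p|$ decreases. So $z\ge0.9$ on $[0,t]$.

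For fixed initial $p$, it follows that $x(t)$ equals $0$ at $\vartheta=0$ and is at least $0.9\,\vartheta_1e^{0.9t}$ at $\vartheta=\vartheta_1$. By Cauchy–Schwarz, $\int_0^{\vartheta_1}\xi_x(t)^2d\vartheta\ge0.2\,e^{0.8t}$. Integrating over $p$ shows that for large $t$,
$$\|C\|_{\bar2}\ge2Se^{t/3}.\tag{3.7}$$

**Exponentiation.** Differentiating (3.4) gives
$$\partial_\theta W=-W\int_0^\delta e^{i\theta A}e^{-iuB}Ce^{iuB}e^{-i\theta A}\,du .$$
In particular $\|W-I\|\le|\theta\delta|\|C\|$. With (3.6), we obtain
$$\|W-I+\theta\delta C\|\le|\theta\delta|\,Se^{8t}\big(|\theta|+|\delta|+|\theta\delta|S\big)\le|\theta\delta|S .$$
Since $C$ is traceless, adding a scalar to $\theta\delta C$ cannot decrease its 2-norm. The claim now follows from (3.7). ∎

### C. Bounds for One Level

A *unit* consists of a spin register and a dial register, each with $N$ qubits. With $g$ the operator $\hat v^z$ of the dial, its Hamiltonian is
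$$g^{k-2}\,\frac{S^xS^y+S^yS^x}{2\sqrt N}.$$
This is $k$-local and has bounded local 2-norm by Fact II.1.

A *level* consists of $m$ units running in parallel. Its spin is the total spin of its $M=mN$ spin qubits. Its *amplifier* with parameter $L$ is the evolution $U$ for time
$$\tau=3^{k-1}L^{(3-k)/2}.$$
Let $\Phi(\theta,\delta)$ be the normalized trace of (3.4), now with $A=U^\dagger S^xU$ and $B=S^y$ for the spin of the whole level.

**Lemma III.3 (Rare sectors suffice).** *Let $L$ exceed an absolute constant. If $N\ge e^{64L}$ and $|\theta|+|\delta|+|\theta\delta|L\sqrt N\le e^{-16L}$, then*
$$|\Phi(\theta,\delta)|\le\exp\big(-\tfrac12\theta^2\delta^2Me^{L/3}\big).$$

*Proof.* We have $\Phi=\phi^m$, where $\phi=\overline{\mathrm{Tr}}\,W$ for a single unit. Let $\rho=\sqrt L/3$, and consider the invariant sectors of that unit in which both $S/\sqrt N$ and $g$ lie in $[\rho,\rho+1]$. By Fact II.2 and the Berry–Esseen theorem, whose error here is $O(e^{-32L})$, their total weight is at least
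$$e^{-(5/2+o(1))\rho^2}\ge e^{-L/3}.$$

In such a sector, the evolution is that of Lemma III.2 with $t=\tau g^{k-2}S/\sqrt N\in[L,2L]$. Its hypotheses hold, because $\sqrt N\le S\le L\sqrt N$. Keeping only these sectors,
$$1-|\phi|^2=\|W-\phi I\|_{\bar2}^2\ge e^{-L/3}\cdot\theta^2\delta^2Ne^{2L/3}.$$
Raising $|\phi|^2$ to the power $m/2$ finishes the proof. ∎

### D. Proof of Proposition III.1

**Parameters.** Starting from a large constant $q_0$, define
$$L_j=\tfrac1{25}\log\min\big(q_{j-1},\sqrt n/q_{j-1}\big),\qquad q_j=q_{j-1}e^{L_j/12}.$$
Stop at the first $J$ with $q_J\ge\sqrt n/q_0$. The $L_j$ first increase with ratio $301/300$, and then decrease with ratio $299/300$. They all lie between $\frac1{25}\log q_0$ and $\frac1{100}\log n$. So for $q_0$ large enough,
$$\sum_j2/L_j\le\epsilon,\qquad\sum_jL_j^{(3-k)/2}=O(T_k(n)).\tag{3.8}$$
Level $j$ has $N_j=\lceil ne^{-36L_j}\rceil\ge e^{64L_j}$, and enough units that $n/L_j^2\le M_j\le2n/L_j^2$. Together the levels fit in the $\epsilon n$ unused qubits.

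**The schedule.** Call the given source register level $0$. For $j=1,\dots,J$, apply a pulse from level $j-1$ to level $j$, followed by the amplifier of level $j$ with parameter $L_j$. The pulse has strength $\kappa_j=\xi_j/(L_j\sqrt n)$, where the $\xi_j$ are independent standard Gaussians to be fixed later.

Let $Q_j$ be the charge on level $j$ of $V$ conjugated by the first $j$ stages. By (3.1), (3.2) and the orthogonality of the charge components,
$$\mathbb E\,e^{i\theta Q_j}=\mathbb E\,\Phi_j(\theta,\kappa_jQ_{j-1}).\tag{3.9}$$

**One stage.** For now, probabilities include the $\xi_j$. With independent standard Gaussians $\xi,\xi'$, put $\Psi_j(\theta,\delta)=\mathbb E\,\Phi_j(\xi\theta,\xi'\delta)$. Then (3.9) gives
$$\mathbb E\,e^{-\theta^2Q_j^2/2}=\mathbb E\,\Psi_j\big(\theta,\,Q_{j-1}/(L_j\sqrt n)\big).$$
For fixed $\theta$, the function
$$\delta\mapsto\Phi_j(\theta,\delta)=\langle e^{i\theta A},e^{-i\delta B}e^{i\theta A}e^{i\delta B}\rangle$$
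is a characteristic function, just as in (3.1). Its Gaussian average is a mixture of functions $e^{-\delta^2q^2/2}$. Hence $\Psi_j$ takes values in $[0,1]$ and is non-increasing in $|\delta|$.

Write $L=L_j$, and choose $\theta=1/(Lq_j)$ and $\delta=q_{j-1}/(L\sqrt n)$. The indicator of $|Q_j|<q_j$ is at most $e^{-\theta^2Q_j^2/2}+\theta^2q_j^2/2$. Therefore
$$\Pr(|Q_j|<q_j)\le\Pr(|Q_{j-1}|<q_{j-1})+\Psi_j(\theta,\delta)+\frac1{2L^2}.$$

Except with probability $1.7/L$, both $|\xi|$ and $|\xi'|$ lie in $[1/L,L]$. In that case,
$$|\xi\theta|\le e^{-25L},\qquad|\xi'\delta|\le e^{-25L},\qquad|\xi\xi'\theta\delta|L\sqrt{N_j}\le2Le^{-18L}.$$
Lemma III.3 then gives $|\Phi_j(\xi\theta,\xi'\delta)|\le\exp(-\frac12L^{-10}e^{L/6})$. So stage $j$ adds at most $2/L_j$ to the failure probability, and (3.8) yields $\Pr(|Q_J|<q_J)\le2\epsilon$.

By Markov's inequality, we can fix the $\xi_j$ so that this probability is at most $6\epsilon$ and the total pulse time $\sum_j|\xi_j|/L_j$ is at most $3$. By (3.8), the amplifiers take time $O(T_k(n))$.

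**Readout.** Finish with a pulse of strength $\kappa$ from level $J$ to the target. By (3.2), every target qubit satisfies
$$\|[UVU^\dagger,X_i]\|_{\bar2}^2=2-2\,\mathbb E\cos(\kappa Q_J).$$
If $|Q_J|\ge q_J$, the average of $\cos(\kappa Q_J)$ over $0\le\kappa\le q_0/(\epsilon\sqrt n)$ is at most $\epsilon$. So some $\kappa$ in this interval has $\mathbb E\cos(\kappa Q_J)\le7\epsilon$. That pulse takes constant time. ∎

### E. Proof of Theorem I.1

Let the source consist of qubit $1$ and a register of $\lceil\epsilon n\rceil$ further qubits. The charge of $Z_1$ on qubit $1$ is $\pm1$. A pulse of strength $\kappa=K/\sqrt n$ maps $Z_1$ to $\sum_\pm V_\pm\otimes e^{\pm i\kappa S^y}$. For a large constant $K$, (3.3) shows that this operator satisfies the hypothesis of Proposition III.1.

Leave $\lceil\epsilon n\rceil$ qubits unused and take all others as the target. We obtain a schedule for which $UZ_1U^\dagger$ has squared commutator at least $2-14\epsilon$ with every target $X_i$. Reversing the order and the signs of the pieces replaces $U$ by $U^\dagger$. Rescaling $\epsilon$ gives the theorem. ∎

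### F. Proof of Theorem I.2

By Lemma A.1, there is a one-qubit Hamiltonian $h=Z+bX$ such that, for small $\tau$,
$$\mathcal S_\ell(\tau)=\exp\big(-i\tau h-i\tau^{\ell+1}e(\tau)\big),$$
with $e$ analytic and $e(0)\ne0$. Fix a small constant $s$ and put $v=\mathcal S_\ell(s/r)^re^{ish}\in SU(2)$. By Duhamel's formula,
$$\|v-I\|=s^{\ell+1}r^{-\ell}\big(\|e(0)\|+O(s)\big)$$
uniformly in $r\ge1$. So $v$ is a small rotation, by an angle $\Theta(r^{-\ell})$.

Take $\epsilon=1/20$, a source of $M=\lceil n/2\rceil$ qubits, and the target $\{1\}$. Rename the axes on the source so that $v$ rotates about $y$, which changes local 2-norms by a constant factor at most. If $r\le cn^{1/2\ell}$ for small $c$, then (3.3) lets us apply Proposition III.1 to $V=v^{\otimes M}$. Let $O$ be the exact evolution of $X_1$ under this cascade, and let $\tilde O$ be its product-formula approximation. The proposition gives $\|V^\dagger OV-O\|_{\bar2}>1$.

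Consider two schedules. The first is the cascade alone, whose error is $\|\tilde O-O\|_{\bar2}$. The second applies $h$ to every source qubit for time $s$, and then runs the cascade. By unitary invariance, its error is $\|V^\dagger\tilde OV-O\|_{\bar2}$. By the triangle inequality, the two errors sum to more than $1$, so one of them exceeds $1/2$. ∎

In particular, the second schedule fails even if the cascade is implemented exactly. Its only approximation then concerns non-interacting qubits.

## IV. Time-Independent Hamiltonians

We first build a classical system on the time interval $[0,1]$, and then quantize it.

### A. A classical cascade

For a large constant $L_0$ and $j\ge1$, set
$$L_j=(9/8)^jL_0,\qquad m_j=\lceil e^{1.6L_j}\rceil,\qquad K_j=\lceil\log^6L_j\rceil,\qquad I_j=\big[\tfrac1{j+1},\tfrac1j\big].$$
We drop the subscript when the level is clear. Note that $j\le9\log L_j$. All estimates below hold uniformly in $j$ once $L_0$ is large.

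Level $j$ contains a scalar $\zeta_j$ and $m_j$ units. A unit contains vectors $a,b_0,\dots,b_K\in\mathbb R^3$ and scalars $g,s$. Initially, all these variables are independent standard Gaussians. The scalars are constant in time. Each vector $v$ obeys $\dot v=\nabla_vP_v\times v$, where
$$P_{b_l}=\frac lK\,g\,b_l^z,\qquad P_a=c^2a^xa^y+f_j\,a^y,\tag{4.1}$$
$$c=\frac1{\sqrt{K+1}}\sum_{l=0}^Kb_l^x,\qquad f_j=L_j^{-11}(\zeta_j+y_{j+1}),\qquad y_j=\frac1{\sqrt{m_j}}\sum_{\text{units of level }j}s\,a^x .$$
Thus $c$ is the unit's clock, $f_j$ is the drive shared by level $j$, and $y_j$ is that level's output. We truncate at level $J$ by setting $y_{J+1}=0$, and we read out $Y=\int_0^1y_1\,dt$.

**Proposition IV.1 (Uniform sensitivity).** *Let a primed copy have the same initial data, except that $\zeta_J$ is resampled independently. There is $\delta_1>0$, depending only on $L_0$, such that*
$$\Pr(|Y-Y'|<\delta_1)\le57/L_0\quad\text{for every }J\ge1 .$$

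### B. Bounds for One Unit

The length $R=|a|$ is conserved. Put $\lambda(t)=Rc(t)^2\ge0$. In the coordinates (2.2), the direction of $a$ obeys
$$\dot\vartheta=\lambda\beta(p)\sin\vartheta+f,\qquad\dot p=-\lambda p\sqrt{1-p^2}\cos\vartheta,\qquad\beta(p)=\frac{1-2p^2}{\sqrt{1-p^2}}.\tag{4.2}$$
Call the parameters $(R,g,b_0,\dots,b_K)$ of a level-$j$ unit *good* if
$$1\le R\le L,\qquad\sup_t\lambda\le L^2,\qquad\Big|\int_0^1\lambda-L\Big|\le1,\qquad\int_{[0,1]\setminus I_j}\lambda\le1 .$$

**Lemma IV.2 (Accidental clocks).** *The parameters are good with probability at least $e^{-L/100}$.*

*Proof.* Let $t_j$ be the midpoint of $I_j$, and define $A$ by $A^3\int_0^1\cos^{2K}(t-t_j)\,dt=L$. Then $A=L^{1/3+o(1)}$.

The function $\cos^K(t-t_j)$ is a trigonometric polynomial of degree $K$ whose amplitudes sum to one. Take $R=A$ and $g=K$. We can then choose initial vectors with $\sum_l|b_l|^2\le(K+1)A^2$ such that $c(t)=A\cos^K(t-t_j)$. This gives $\int_0^1\lambda=L$ and $\lambda\le A^3$. Outside $I_j$,
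$$\lambda(t)\le A^3e^{-K(t-t_j)^2}\le A^3e^{-\Omega(\log^2L)}=o(1).$$

Changing each of the $O(K)$ parameters by at most $L^{-3}$ changes $\lambda$ by $o(1)$ uniformly. So this whole box is good, and its probability is at least $\exp(-L^{2/3+o(1)})$. ∎

Call a drive *weak* if $\int_0^1|f|\le\eta:=L^{-10}$. For good parameters and a weak drive, let $\vartheta_f$ solve
$$\dot\vartheta_f=\lambda\sin\vartheta_f+f,\qquad\vartheta_f(1)=0,$$
and define the *threshold* $G(f)=\vartheta_f(0)$. Backward in time the drift points toward zero, so $|\vartheta_f|\le\eta$ throughout.

For two weak drives, $\sin\vartheta_f-\sin\vartheta_{\tilde f}$ equals $\vartheta_f-\vartheta_{\tilde f}$ times a factor in $[1-\eta^2,1]$. Solving the linear equation for this difference gives
$$G(f)-G(\tilde f)=\int_0^1w\,(\tilde f-f)\,dt,\qquad w_0\le w\le w_0+L^{-18},\qquad w_0(t)=e^{-\int_0^t\lambda}.\tag{4.3}$$
The weight $w_0$ does not depend on the drives. It is at most $1$, and it is at least $1/e$ on $[0,\frac1{j+1}]$.

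Now run a level-$j$ unit under the drives $f$ and $f'$ of the two copies. Call the unit *split* if $R\le L$, if $1\le|s|\le2$, and if one of the two functions $\chi=\pm(a^x-a'^x)$ satisfies
$$\chi\ge-L^{-8}\ \text{ on }[0,1],\qquad\int_0^{1/j}\chi\,dt\ge L^{-3}.$$
For any weight $0\le w\le1$ that is at least $1/e$ on $[0,1/j]$, a split unit then has
$$\int_0^1w\chi\,dt\ge L^{-3}/3 .\tag{4.4}$$

**Lemma IV.3 (Splitting).** *Fix good parameters, $1\le|s|\le2$, and weak drives with $|G(f')-G(f)|\ge e^{-0.95L}$. Then a uniformly random initial direction makes the unit split with probability at least $e^{-1.45L}$.*

*Proof.* By symmetry, assume $\Delta=G(f')-G(f)>0$. Take $\vartheta(0)$ in the middle third of $[G(f),G(f')]$, and
$$|p(0)|\le p_0:=L^{-1}\min\big(\Delta^{1/2},\,e^{-L}/\Delta\big).$$
These directions have measure at least $\frac1{20L}\min(\Delta^{3/2},e^{-L})\ge e^{-1.45L}$. We follow the copy driven by $f$.

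**Leaving the saddle.** Let $d=\vartheta-\vartheta_f$, so $\Delta/3\le d(0)\le\Delta$. By (4.2),
$$\dot d=\lambda\big[(\sin\vartheta-\sin\vartheta_f)-(1-\beta)\sin\vartheta\big].$$
While $d(0)/2\le d\le1/10$, we have $\cos\vartheta>0$. So $|p|\le p_0$, and $0\le1-\beta\le2p_0^2\le6d(0)/L^2$. It follows that
$$0.99\,\lambda d\le\dot d\le(1+1/L)\,\lambda d .\tag{4.5}$$
Thus $d$ is non-decreasing in this range. Write $\Lambda(t)=\int_0^t\lambda$. Since $\Lambda(1/j)\ge L-2$, the lower bound in (4.5) makes $d$ reach $1/10$ at some time $t_1<1/j$. The upper bound gives $e^{-\Lambda(t_1)}\le80\Delta$.

**After leaving.** For $t\ge t_1$,
$$|p(t)|\le p_0e^{\Lambda(1)-\Lambda(t_1)}\le80\,p_0\Delta e^{L+1}\le250/L .$$
So $\beta>0$, and on $(0,2\pi)$ the drift pushes $\vartheta$ toward $\pi$. The drive can move $\vartheta$ against the drift by at most $\eta$. Hence $\vartheta\in[\frac1{10}-2\eta,\ \pi+\eta]$ after time $t_1$, and $x\ge-\eta$ on all of $[0,1]$.

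**The signal.** By (4.5), $d$ needs time at least $(\log2)/(2L^2)$ to pass from $1/20$ to $1/10$. During this passage $x\ge1/25$. Therefore $\int_0^{1/j}x\,dt\ge L^{-3}$.

The reflection $(\vartheta,f)\mapsto(-\vartheta,-f)$ gives the same conclusions for $-x'$. So $\chi=R(x-x')$ has the required properties. ∎

### C. Proof of Proposition IV.1

Let $\mathcal A_j$ be the event that level $j$ has at least $L_j^2$ split units, and let $\mathcal A_{J+1}$ be the sure event. We show that
$$\Pr(\mathcal A_j^c)\le\Pr(\mathcal A_{j+1}^c)+7/L_j .\tag{4.6}$$
Write $L=L_j$, and let $f,f'$ be the drives of level $j$.

**The drives are weak.** The scalars $s$ of a level are independent of its vectors at all times. So $\mathbb E(\zeta_j+y_{j+1}(t))^2\le4$. By Markov's inequality, both drives are weak except with probability $4/L$.

**The thresholds separate.** Fix good level-$j$ parameters and let $\Delta=G(f')-G(f)$. We claim that
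$$\Pr\big(\mathcal A_{j+1},\ \text{both drives weak},\ |\Delta|<e^{-0.95L}\big)\le1/L.\tag{4.7}$$
For $j=J$, (4.3) gives $|\Delta|\ge L^{-11}|\zeta_J-\zeta_J'|/(e(J+1))$, which proves the claim.

For $j<J$, condition on all data except the signs of $s$ in the split units of level $j+1$. Being split does not depend on these signs, so they remain independent and uniform. Orient them as $\varepsilon_u=\pm1$, so that unit $u$ contributes
$$L^{-11}m_{j+1}^{-1/2}\,\varepsilon_u|s_u|\chi_u$$
to $f-f'$.

Take two sign patterns, both giving weak drives, where the second arises by raising $\nu\ge1$ signs of the first. Apply (4.3) separately in the two copies, and use (4.4) at level $j+1$ with the weight $w_0$. The value of $\Delta$ increases by at least
$$\nu L^{-11}m_{j+1}^{-1/2}\Big(\tfrac23L_{j+1}^{-3}-8L_{j+1}L^{-18}\Big)>2e^{-0.95L},$$
because $m_{j+1}=\lceil e^{1.8L}\rceil$. So the sign patterns counted in (4.7) form an antichain. By Sperner's theorem, an antichain in $\{\pm1\}^N$ has probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$. On $\mathcal A_{j+1}$ we have $N\ge L^2$, which proves (4.7).

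**Many units split.** Average (4.7) over good parameters and apply Markov's inequality. Outside an event of probability $\Pr(\mathcal A_{j+1}^c)+6/L$, the drives are weak and $|\Delta|\ge e^{-0.95L}$ for at least half of the good parameters, by measure.

Given such drives, the units of level $j$ are independent. By Lemmas IV.2 and IV.3, each splits with probability at least $e^{-1.5L}$. The expected number of split units is at least $e^{0.1L}$, and Chebyshev's inequality proves (4.6).

Summing (4.6) gives $\Pr(\mathcal A_1^c)\le56/L_0$. On $\mathcal A_1$, apply the antichain argument once more to $Y-Y'$, using (4.4) with $w=1$. This proves the proposition with $\delta_1=m_1^{-1/2}L_1^{-4}$. ∎

### D. Proof of Theorem I.3

Add a standard Gaussian scalar $g_0$ at level $0$, and set $\varphi=\Omega g_0Y$. By Proposition IV.1, we can choose $\Omega$, independently of $J$, so that
$$\mathbb E\,e^{i(\varphi'-\varphi)}=\mathbb E\,e^{-\Omega^2(Y-Y')^2/2}\le58/L_0.\tag{4.8}$$

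**The Hamiltonian.** Give each classical variable its own register. Replace a vector by $\hat v$ and a scalar by $\hat v^z$, and symmetrize the product $a^xa^y$.

Number the registers $\alpha=1,2,\dots$ level by level. Within a level, list first the $a$'s, then the $b$'s, and then the scalars. Put $P_\alpha=0$ for scalars. Then $P_\alpha$ involves only register $\alpha$ and finitely many later registers, which we denote by $\beta\to\alpha$.

Register $0$ is a single probe qubit, and $\beta\to0$ denotes the registers appearing in $g_0y_1$. For sizes $N_0=1$ and $N_\alpha\ge4N_{\alpha-1}$, to be chosen below, set
$$H=\frac\Omega2\,\hat g_0\hat y_1Z_0+\sum_{\alpha\ge1}\frac{\sqrt{N_\alpha}}2\,\hat P_\alpha .$$
Block $B_j$ is level $j$, with the probe in $B_0$. The interaction is 4-local and couples only consecutive blocks. Its truncation $H_J$ corresponds to $y_{J+1}=0$.

Consider a qubit in register $\alpha$. By Fact II.1 and $\|\hat y_j\|_{\bar2}=1$, the term with index $\alpha$ contributes $O(1)$ to its local 2-norm. A term with index $\alpha'<\alpha$ contributes $O(\sqrt{N_{\alpha'}/N_\alpha})$, and these contributions sum geometrically. Including the probe term, $\|H\|_{(local),2}=O(1+\Omega)$.

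**Random initial states.** In a scalar register, pick a uniform computational basis state, and call its span the sector. In a vector register, pick an irreducible spin sector with probability proportional to its dimension, and then a uniform coherent state $\psi_w$ in it. Put the probe in a uniform computational basis state. The product state $\psi$ averages to the maximally mixed state, and $H_J$ preserves the chosen sector of every register $\alpha\ge1$.

For a vector register, let $u=2Sw/\sqrt N$. Fact II.3 gives
$$\mathbb E\sum_\mu\|(\hat v^\mu-u^\mu)\psi\|^2=4\,\mathbb ES/N\longrightarrow0\qquad(N\to\infty).$$
By the central limit theorem for $\hat v^z$ and rotation invariance, $u$ converges in law to a standard Gaussian vector. The eigenvalue $u$ of a scalar register converges likewise.

So we can couple each register, independently, to its classical initial value $v_\alpha(0)$ in such a way that
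$$\iota_\alpha:=\max_\mu\|(\hat v_\alpha^\mu-v_\alpha^\mu(0))\psi\|\longrightarrow0$$
in probability as $N_\alpha\to\infty$. For scalars we track only $\mu=z$. Within the sector, the tracked operators have norm $|u|$. Fix constants $\rho_\alpha$ such that, for all large $N_\alpha$, both $|u|$ and $|v_\alpha|$ are at most $\rho_\alpha$ except with probability $2^{-\alpha}/L_0$.

**The classical limit.** Suppose all these bounds hold, and define
$$e_\alpha=\max_{t\le1,\ \mu}\|(\hat v_\alpha^\mu(t)-v_\alpha^\mu(t))\psi\|.$$
Since $[\hat v^x,\hat v^y]=2iN^{-1/2}\hat v^z$, the term with index $\alpha$ contributes an operator ordering of $\nabla P_\alpha\times v_\alpha$ to the Heisenberg equation for $\hat v_\alpha$. The earlier terms contribute an operator of norm $O_\alpha(\sqrt{N_{\alpha-1}/N_\alpha})$ on the sectors. By (2.1) and Grönwall's inequality,
$$e_\alpha\le C_\alpha\Big(\iota_\alpha+\sqrt{N_{\alpha-1}/N_\alpha}+\sum_{\beta\to\alpha}e_\beta\Big).\tag{4.9}$$
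The probe operator $\sigma^+=(X_0+iY_0)/2$ obeys $\dot\sigma^+=i\Omega\,\sigma^+\hat g_0\hat y_1$. Hence
$$\|(\sigma^+(1)-e^{i\varphi}\sigma^+)\psi\|\le C_0\sum_{\beta\to0}e_\beta.\tag{4.10}$$
The constants $C_\alpha$ depend on the classical model and on the $\rho$'s. They do not depend on $J$ or on the register sizes.

Put $\tau_0=1/L_0$, and choose $\tau_1,\tau_2,\ldots>0$ in order so that $C_\alpha\sum_{\beta\to\alpha}\tau_\beta\le\tau_\alpha/3$ for every $\alpha\ge0$. This is possible because each sum is finite, and each $\tau_\beta$ appears in only finitely many of them.

Next choose $N_1,N_2,\dots$ in order. Make each so large that the first two contributions to (4.9) are each at most $\tau_\alpha/3$, except with probability $2^{-\alpha}/L_0$. These choices do not involve $J$.

For any $J$, downward induction from the last register now gives $e_\alpha\le\tau_\alpha$ for all $\alpha$, except with probability $2/L_0$. In that case (4.10) is at most $1/L_0$.

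**Conclusion.** The operator $\sigma^+(1)$ is block diagonal in the computational basis of the register $\zeta_J$. Call its blocks $O_z$. For independent uniform basis states $z,z'$, and the random state $\psi$ of all other qubits,
$$\|E_{\zeta_J}\sigma^+(1)\|_{\bar2}^2=\mathbb E\,\langle O_z\psi|O_{z'}\psi\rangle=\tfrac12\,\mathbb E\,e^{i(\varphi'-\varphi)}+O(1/L_0).$$
By (4.8), this is $O(1/L_0)$. Since $X_0=\sigma^++(\sigma^+)^\dagger$ and the register $\zeta_J$ lies in $B_J$, we obtain
$$\|E_{B_J}X_0(1)\|_{\bar2}=O(L_0^{-1/2})$$
uniformly in $J$. Take $L_0$ large and divide $H$ by a constant $T=O(1+\Omega)$. This proves the theorem. ∎

## Appendix A: The Exact Order of Suzuki Formulas on One Qubit

For $h=Z+bX$, take $\mathcal S_1(\tau)=e^{-i\tau Z}e^{-i\tau bX}$ and $\mathcal S_2(\tau)=e^{-i\tau Z/2}e^{-i\tau bX}e^{-i\tau Z/2}$. The Suzuki recursion is
$$\mathcal S_{\ell+2}(\tau)=\mathcal S_\ell(q\tau)^2\,\mathcal S_\ell(-\bar q\tau)\,\mathcal S_\ell(q\tau)^2,\qquad q=\frac1{4-4^{1/(\ell+1)}},\qquad\bar q=4q-1 .$$

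**Lemma A.1.** *For $\ell=1$ and for every even $\ell$, there is a real $b$ such that the $\tau^{\ell+1}$ coefficient of $\mathcal S_\ell(\tau)-e^{-i\tau h}$ is nonzero.*

*Proof.* For $\ell=1$, the coefficient is a nonzero multiple of $b[Z,X]$.

Let $\ell$ be even. To first order in $b$, the exact evolution integrates $X$ in the frame rotating with $Z$, and $\mathcal S_\ell$ replaces this integral by a symmetric quadrature rule. Let $\mu_\ell$ be Lebesgue measure on $[-\frac12,\frac12]$ minus that rule, and put $F_\ell(x)=x\int e^{xs}\,d\mu_\ell(s)$. The $b$-derivative of the error at $b=0$ has norm $|F_\ell(2i\tau)|/2$. So it suffices to prove
$$F_\ell(x)=\alpha x^{\ell+1}G(x),\qquad\alpha\ne0,\qquad G(x)=\sum_{i\ge0}g_ix^{2i},\qquad g_0=1,\qquad|g_i|\le50^{-i}.$$
This holds for $F_2(x)=2\sinh(x/2)-x$.

For the induction step, the five substeps are centered at $\pm c_1$, $\pm c_2$ and $0$, where $c_1=(1-q)/2$ and $c_2=(1-3q)/2$. Using $\bar q^{\ell+1}=4q^{\ell+1}$, we get
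$$F_{\ell+2}(x)=4\alpha(qx)^{\ell+1}\Big[G(qx)\sum_{l\ge0}C_lx^{2l}-G(\bar qx)\Big],\qquad C_l=\frac{c_1^{2l}+c_2^{2l}}{2\,(2l)!}.$$
The bracket has no constant term. Its $x^{2i+2}$ coefficient is
$$D_i=g_{i+1}\big(q^{2i+2}-\bar q^{2i+2}\big)+\sum_{l=0}^ig_l\,q^{2l}\,C_{i+1-l}.$$
Since $1/3<q<0.4145$, we have $C_1\ge1/40$ and $C_{l+1}\le C_l/108$ for $l\ge1$. We also have $q^2<0.172$, $\bar q^4<0.188$ and $0<\bar q^2-q^2<0.262$. Hence
$$D_0\ge(1-0.8\cdot0.262)\,C_1>0.79\,C_1,$$
while for $i\ge1$,
$$50^i|D_i|\le\Big[0.8\cdot0.188+\big(0.172+\tfrac{50}{108}\big)^i\Big]C_1<0.79\,C_1 .$$
The new coefficients $D_i/D_0$ therefore satisfy the required bounds. ∎

## References

[1] C.-F. Chen and F. G. S. L. Brandão, Average-case speedup for product formulas, arXiv:2111.05324.

[2] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, A theory of Trotter error, arXiv:1912.08854.

[3] Q. Zhao, Y. Zhou, A. F. Shaw, T. Li and A. M. Childs, Hamiltonian simulation with random inputs, arXiv:2111.04773.

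[4] N. Lashkari, D. Stanford, M. Hastings, T. Osborne and P. Hayden, Towards the fast scrambling conjecture, arXiv:1111.6580.

[5] G. Bentsen, Y. Gu and A. Lucas, Fast scrambling on sparse graphs, PNAS 116, 6689 (2019).

[6] C. Yin and A. Lucas, Bound on quantum scrambling with all-to-all interactions, arXiv:2005.07558.

[7] L. Shou, A. Le, T. Upadhyaya, T. C. Mooney and A. V. Gorshkov, Optimal Frobenius light cones for power-law systems in any dimension, arXiv:2611.18829.

[8] C.-F. Chen and A. Lucas, Optimal Frobenius light cone in spin chains with power-law interactions, arXiv:2105.09960.

[9] Z. Qi, T. Scaffidi and X. Cao, Surprises in the deep Hilbert space of all-to-all systems: From super-exponential scrambling to slow entanglement growth, arXiv:2304.11138.

[10] T. Xu, T. Scaffidi and X. Cao, Does scrambling equal chaos?, Phys. Rev. Lett. 124, 140602 (2020).

[11] C. Yin, Fast quantum computation with all-to-all Hamiltonians, arXiv:2509.25345.

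[12] T. Feng, Y. Cao and Q. Zhao, Trotterization, operator scrambling, and entanglement, arXiv:2506.23345.

[13] Y. Sekino and L. Susskind, Fast scramblers, JHEP 10, 065 (2008).

[14] M. Kitagawa and M. Ueda, Squeezed spin states, Phys. Rev. A 47, 5138 (1993).

[15] M. Gärttner, P. Hauke and A. M. Rey, Relating out-of-time-order correlations to entanglement via multiple-quantum coherences, Phys. Rev. Lett. 120, 040402 (2018).

[16] K. Hepp, The classical limit for quantum mechanical correlation functions, Commun. Math. Phys. 35, 265 (1974).

[17] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51, 898 (1945).

[18] O. Amini, L. Devroye, S. Griffiths and N. Olver, On explosions in heavy-tailed branching random walks, Ann. Probab. 41, 1864 (2013).

[19] T. Tao, Finite time blowup for an averaged three-dimensional Navier–Stokes equation, J. Amer. Math. Soc. 29, 601 (2016).
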